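\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,algorithm,algpseudocode}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{coro}[thm]{Corollary}
\newtheorem{de}{Definition}[section]
\newcommand{\prf}{\par\noindent{\bf Proof. }}
\newcommand{\bbox}{\hfill\rule{0.4em}{0.6em}\par\medskip}
\newcommand{\br}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cD}{\mathcal{D}}
\DeclareMathOperator*{\argmin}{argmin}

\title{A Courant--Fischer principle for graph Fourier modes\\ defined by variation minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graph Fourier modes are obtained by minimizing the $\ell_1$ variation of a unit signal repeatedly, each time orthogonally to the modes already found. Every step is nonconvex and depends on all earlier choices. We show that the resulting frequencies nevertheless obey a universal law. On every connected undirected graph, with arbitrary edge and vertex weights, the $k$-th frequency lies between $h_{\lfloor k/2\rfloor+1}/68$ and $3h_{360k}$. Here $h_k$ is the $k$-way isoperimetric constant for the ratio of cut size to the square root of volume. Hence sequential minimization is as good as the best orthonormal system, up to universal factors in the value and in the index. The law extends to inexact minimizers and to balanced directed graphs. We also compute, in polynomial time, initial points from which any descent method attains a guarantee of the same form, simultaneously for a constant fraction of all modes. A loss in the index is unavoidable: on the complete graph, the last frequency exceeds the optimal one by a factor of order $\sqrt n$.

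{\bf key words:} Graph Fourier modes, fractional programming, global optimality, higher-order Cheeger inequality, multicommodity flow
\end{abstract}

\section{Introduction}

A Fourier basis of a graph should order signals from smooth to oscillatory. One way to obtain such a basis is to fix a measure of variation and minimize it one vector at a time. Consider a graph on $V=\{1,\dots,n\}$ with weights $w_{ij}\ge0$, and a diagonal matrix $Q$ with entries $q_i>0$. Put
\[
\langle x,y\rangle:=x^\top Qy,\qquad \|x\|:=\langle x,x\rangle^{1/2},\qquad
T(x):=\sum_{i,j=1}^n w_{ij}[x_i-x_j]_+ .
\]
The \emph{graph Fourier modes} are $u_1=\one/\|\one\|$ and, for $k=2,\dots,n$,
\begin{equation}\label{modes}
u_k\in\argmin_{x\in X_k,\ \|x\|=1}T(x),\qquad X_k:=\{u_1,\dots,u_{k-1}\}^\perp .
\end{equation}
Their \emph{frequencies} $\lambda_k:=T(u_k)$ are nondecreasing. For an undirected graph, $T(x)=\sum_{i<j}w_{ij}|x_i-x_j|$.

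The use of $T$ for this purpose goes back to Sardellitti, Barbarossa and Di Lorenzo \cite{SBD}, who minimized the sum of the variations over orthonormal bases. Girault, Ortega and Narayanan \cite{GON} introduced the sequence \eqref{modes}, and stated that its solution also minimizes that sum. Yang, Qi, Huang and Huang \cite{YQHH} proved, for undirected graphs and $Q=I$, that $u_k$ takes at most $k$ values. They proposed a fast Haar-like substitute and compared it with the exact modes by enumeration for $n\le8$. More recently, Qi, Huang, Yang and Huang \cite{QHYH} treated each step of \eqref{modes} as a single-ratio fractional program. Their proximal-subgradient-d.c.\ algorithm (PS-DCA) is designed to escape poor local minimizers and does so in experiments. Its convergence theorems guarantee critical points.

This line of work rests on two expectations: that the modes form an orthonormal system of nearly least variation, and that low frequencies reflect the clusters of the graph. To make them precise for an undirected graph, let
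\[
\lambda_k^*:=\min_{v_1,\dots,v_k\ \text{orthonormal}}\ \max_{l\le k}T(v_l),\qquad
h_k:=\min_{S_1,\dots,S_k}\ \max_{l\le k}\frac{\delta(S_l)}{\sqrt{\mu(S_l)}} .
\]
The sets $S_l$ are nonempty and disjoint, $\delta(S)$ is the weight of the edges leaving $S$, and $\mu(S)=\sum_{i\in S}q_i$. For $k>n$ both quantities are $+\infty$. Clearly $\lambda_k^*\le\lambda_k$, and normalized indicator vectors give $\lambda_k^*\le h_k$.

For a quadratic variation, the Courant--Fischer theorem describes the values of sequential minimization without reference to the earlier choices. For $T$, a dimension count only gives
\begin{equation}\label{trivial}
\lambda_k\le\sqrt k\,\lambda_k^*,
\end{equation}
because the span of $v_1,\dots,v_k$ contains a unit vector of $X_k$. The difficulty is that the early modes might leave a subspace $X_k$ in which every signal oscillates strongly. To our knowledge, no bound independent of $k$ has been available, either for the exact modes or for the output of an efficient algorithm.

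The closest results concern other spectra. For the Laplacian, higher-order Cheeger inequalities were proved in \cite{LOT,LRTV}, and the sharp form, with a necessary factor $\sqrt{\log k}$, was obtained by Li and independently by Lau (see \cite{Li}). The eigenvalues of the $1$-Laplacian \cite{Chang,TH} and the centered $\ell_1$ spectrum \cite{FG} involve $T$, but they use an $\ell_1$ normalization and are defined by a min--max formula from the outset. They do not describe the process \eqref{modes}.

In this paper, we prove that every choice of modes on every connected undirected graph satisfies
\begin{equation}\label{main}
\frac1{68}\,h_{\lfloor k/2\rfloor+1}\ \le\ \lambda_k^*\ \le\ \lambda_k\ \le\ 3\,h_{360k}\ \le\ 204\,\lambda^*_{720k}.
\end{equation}
The main inequality is the upper bound on $\lambda_k$, which applies to the first $n/360$ modes. Its proof uses multicommodity flows to construct smooth test vectors that a small number of earlier modes cannot all obstruct. The argument tolerates inexact minimization, and therefore covers balanced directed graphs. Moreover, the test vectors can be found in polynomial time. This gives an algorithm, and an initialization of PS-DCA, with a global guarantee of the same form as \eqref{main}. Finally, we show that the factor in the index cannot be replaced by $1+o(1)$, that the modes need not minimize the sum of the variations, and that no law like \eqref{main} holds on all directed graphs.

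Section \ref{prelim} collects notations and tools. Section \ref{lower} proves the lower bound in \eqref{main}, and Section \ref{upper} proves the upper bound and the main theorem. Section \ref{alg} presents the algorithm, Section \ref{sharp} contains the examples, and Section \ref{concl} concludes.

\section{Notations and preliminaries}\label{prelim}

Unless stated otherwise, the graph is undirected and connected, and $n\ge2$. For disjoint sets $A,B$, let $w(A,B)$ be the total weight of the edges between them. For nonempty $P\subseteq V$ and $f\in\br^n$, write
\begin{gather*}
r(P):=\frac{\delta(P)}{\sqrt{\mu(P)}},\qquad
f_P:=\frac1{\mu(P)}\sum_{i\in P}q_if_i,\qquad
\|f\|_P^2:=\sum_{i\in P}q_if_i^2,\\
\eta(P):=\min_{\emptyset\ne A\subsetneq P}
\frac{w(A,P\setminus A)}{\sqrt{\min\{\mu(A),\mu(P\setminus A)\}}},
\end{gather*}
with $\eta(P)=+\infty$ for a singleton. The variation on the subgraph induced by $P$ is denoted by $T_P$. It satisfies the coarea formula
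\[
T_P(f)=\int_\br w(A_t,P\setminus A_t)\,dt,\qquad A_t:=\{i\in P\mid f_i>t\}.
\]
If $w_{\min}$ is the least positive edge weight, then $h_2\ge\tau_{\min}:=w_{\min}/\sqrt{\mu(V)}$. We will use the elementary inequality
\begin{equation}\label{concave}
\sqrt a+\sqrt b-\sqrt{a+b}\ge\tfrac12\sqrt{\min\{a,b\}},\qquad a,b\ge0.
\end{equation}

\begin{de}
Let $\tau>0$ and $0<\gamma\le\frac14$. A nonempty set $P$ is a $(\tau,\gamma)$-core if
\[
r(P)\le\tau,\qquad \eta(P)\ge\gamma\tau,\qquad
\frac{\delta(A)}{\mu(A)}\ge\frac{\delta(P)}{\mu(P)}\quad\text{for all }\emptyset\ne A\subseteq P .
\]
\end{de}

Splitting a set along sparse cuts until it is well connected is a standard technique \cite{KVV,Racke}. The last condition and its consequence \eqref{boundary} are those of the cores and stable sets in \cite{Lau,Li}. The next lemma shows that, thanks to \eqref{concave}, splitting causes no loss in the bound on $r$.

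\begin{lem}\label{shrink}
Suppose $r(P)\le\tau$ and $\emptyset\ne A\subsetneq P$.

(1) If $w(A,P\setminus A)\le\frac\tau4\sqrt{\min\{\mu(A),\mu(P\setminus A)\}}$, then $r(A)\le\tau$ or $r(P\setminus A)\le\tau$.

(2) If $\delta(A)/\mu(A)<\delta(P)/\mu(P)$, then $r(A)\le\tau$.

\noindent Consequently, every set with $r\le\tau$ contains a $(\tau,\frac14)$-core.
\end{lem}
\prf In case (1), inequality \eqref{concave} gives
\[
\delta(A)+\delta(P\setminus A)=\delta(P)+2w(A,P\setminus A)
\le\tau\big(\sqrt{\mu(A)}+\sqrt{\mu(P\setminus A)}\big).
\]
In case (2), multiply the assumption by $\sqrt{\mu(A)}\le\sqrt{\mu(P)}$. Thus an inclusion-minimal nonempty set with $r\le\tau$ is a $(\tau,\frac14)$-core. \bbox

The first part of the next lemma is the classical passage from an isoperimetric inequality to a Sobolev inequality \cite{FF}. Throughout the paper, set
\[
K_\gamma:=1+\frac1\gamma,\qquad L_\gamma:=\frac{2(K_\gamma+1)}\gamma .
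\]
In particular, $K_{1/4}=5$ and $L_{1/4}=48$.

\begin{lem}\label{average}
(1) If $\eta(P)\ge g>0$, then $\|f-f_P\|_P\le T_P(f)/g$ for all $f$.

(2) Let $P_1,\dots,P_N$ be disjoint, where $P_j$ is a $(\tau_j,\gamma)$-core. Let $\bar f$ equal $f_{P_j}$ on each $P_j$ and equal $f$ elsewhere. Then $T(\bar f)\le K_\gamma T(f)$.
\end{lem}
\prf (1) Let $c$ be a $\mu$-median of $f$ on $P$, and let $z$ be $[f-c]_+$ or $[c-f]_+$. For $t>0$, the set $A_t=\{i\in P\mid z_i>t\}$ has at most half the mass of $P$. Hence
\[
\|z\|_P\le\int_0^\infty\sqrt{\mu(A_t)}\,dt\le T_P(z)/g .
\]
Add the two inequalities and use $\|f-f_P\|_P\le\|f-c\|_P$.

(2) Let $P$ be a $(\tau,\gamma)$-core and $A\subseteq P$. We have
$\delta(P\setminus A)=\delta(P)-w(A,V\setminus P)+w(A,P\setminus A)$.
The last condition in the definition of a core, applied to $P\setminus A$, therefore yields
\begin{equation}\label{boundary}
w(A,V\setminus P)\le w(A,P\setminus A)+\frac{\delta(P)}{\mu(P)}\mu(A),
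\end{equation}
which also holds for $A=P$. Integrate over the superlevel sets of $|f-f_P|$ in $P$. By the Cauchy--Schwarz inequality and (1),
\[
\sum_{i\in P}w(\{i\},V\setminus P)\,|f_i-f_P|
\le T_P(f)+r(P)\|f-f_P\|_P\le K_\gamma T_P(f).
\]
Passing from $f$ to $\bar f$ removes the variation on the edges inside the cores. It increases the variation on the other edges by at most $K_\gamma\sum_jT_{P_j}(f)$. The claim follows. \bbox

A \emph{path packing} assigns weights $p_\pi\ge0$ to paths $\pi$ so that the total weight passing through each edge is at most the weight of that edge. If $\pi$ has endpoints $a_\pi$ and $b_\pi$, the triangle inequality gives
\begin{equation}\label{paths}
\sum_\pi p_\pi|f_{a_\pi}-f_{b_\pi}|\le T(f).
\end{equation}
We need the fractional form of a theorem of Lov\'asz \cite{Lovasz} and Cherkassky \cite{Cher}, and recall its short proof.

\begin{thm}\label{LC}
Fix at least two vertices, called terminals. Let $\kappa_j$ be the least weight of a cut separating terminal $j$ from all other terminals. There is a packing of paths between distinct terminals in which the paths with an endpoint at $j$ have total weight $\kappa_j$, for every $j$.
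\end{thm}
\prf By linear programming duality, the largest total weight of a packing is the minimum of $\sum_ew_e\ell_e$ over edge lengths $\ell\ge0$ for which the terminals are at mutual distance at least $1$. For such lengths, put $f^j=[\frac12-\mathrm{dist}(j,\cdot)]_+$. These functions have disjoint supports, and their absolute increments along an edge $e$ add up to at most $\ell_e$. By coarea, $\sum_ew_e\ell_e\ge\sum_jT(f^j)\ge\frac12\sum_j\kappa_j$. The paths ending at $j$ have weight at most $\kappa_j$, so a largest packing attains all these bounds. \bbox

\section{A lower bound for orthonormal systems}\label{lower}

In this section, we show that a graph with few clusters cannot carry many orthonormal signals of small variation. We do so by recovering every smooth signal, linearly and up to a small error, from its averages on a maximal family of cores.

\begin{prop}\label{width}
Let $P_1,\dots,P_N$ be disjoint $(\tau,\gamma)$-cores, $N\ge1$, and put $R=V\setminus\bigcup_jP_j$. Suppose $r(A)\ge4\gamma\tau$ for all nonempty $A\subseteq R$. Then any orthonormal vectors $v_1,\dots,v_k$ satisfy
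\[
\sum_{l=1}^kT(v_l)^2\ge(k-N)\frac{\tau^2}{L_\gamma^2}.
\]
\end{prop}
\prf Put $g=\gamma\tau$. Choose a partition $\mathcal Y$ of $R$ minimizing
\begin{equation}\label{energy}
\sum_{Y\in\mathcal Y}\big(\delta(Y)-2g\sqrt{\mu(Y)}\big),
\end{equation}
with $\mathcal Y=\emptyset$ if $R=\emptyset$. Splitting a part cannot decrease \eqref{energy}. By \eqref{concave}, this implies $\eta(Y)\ge g/2$ for all $Y\in\mathcal Y$.

We first derive a cut condition. Fix $S\subseteq R$. Let $e_S$ be the weight of the edges inside $S$ that join different parts, and let
\[
\Sigma_S:=\sum_{Y\in\mathcal Y}\frac{\mu(S\cap Y)}{\sqrt{\mu(Y)}}.
\]
Compare $\mathcal Y$ with the partition into $S$ and the sets $Y\setminus S$, omitting empty sets. Minimality gives
\[
e_S\le\sum_Yw(S\cap Y,Y\setminus S)+g\sum_Y\big(\sqrt{\mu(Y)}-\sqrt{\mu(Y\setminus S)}\big)
\le\delta(S)+g\Sigma_S .
\]
Together with the assumption on $R$, this shows that
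\[
4g\Sigma_S\le4g\sum_Y\sqrt{\mu(S\cap Y)}\le\sum_Y\delta(S\cap Y)
=\delta(S)+2e_S\le3\delta(S)+2g\Sigma_S .
\]
In particular, $\delta(S)\ge\frac g2\Sigma_S$.

Give each vertex $i\in Y$ the supply $s_i=gq_i/(2\sqrt{\mu(Y)})$. We have just proved that $\sum_{i\in S}s_i\le\delta(S)$ for all $S\subseteq R$. By the max-flow min-cut theorem, some path packing carries all these supplies to $V\setminus R$. Let $p_{ij}$ be the amount carried from $i$ to $P_j$, so that $\sum_jp_{ij}=s_i$. Applying \eqref{paths} to $\bar f$ and using Lemma \ref{average}(2), we obtain
\begin{equation}\label{transport}
\sum_{i\in R}\sum_{j=1}^Np_{ij}|f_i-f_{P_j}|\le K_\gamma T(f).
\end{equation}

Define $Jf$ to be $f_{P_j}$ on $P_j$, and on each $Y\in\mathcal Y$ to be the constant
\[
c_Y:=\frac{2}{g\sqrt{\mu(Y)}}\sum_{i\in Y}\sum_{j=1}^Np_{ij}f_{P_j}.
\]
The map $J$ is linear and has rank at most $N$. Replacing $f_{P_j}$ by $f_i$ in this formula gives $f_Y$. Hence \eqref{transport} implies
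$\sum_Y\sqrt{\mu(Y)}\,|f_Y-c_Y|\le2K_\gamma T(f)/g$. By Lemma \ref{average}(1),
\begin{align*}
\|f-Jf\|&\le\sum_j\|f-f_{P_j}\|_{P_j}+\sum_Y\|f-f_Y\|_Y+\sum_Y\sqrt{\mu(Y)}\,|f_Y-c_Y|\\
&\le\frac{2+2K_\gamma}{g}\,T(f)=\frac{L_\gamma}\tau\,T(f).
\end{align*}
Finally, let $W$ be the range of $J$. Bessel's inequality, applied to an orthonormal basis of $W$, gives $\sum_l\mathrm{dist}(v_l,W)^2\ge k-N$. \bbox

\begin{thm}\label{cheeger}
For $1\le k\le n$, we have $\lambda_k^*\ge h_{\lfloor k/2\rfloor+1}/68$.
\end{thm}
\prf The case $k=1$ is trivial, since $h_1=0$. Otherwise, let $0<\tau<h_{\lfloor k/2\rfloor+1}$ and take a maximal family of disjoint $(\tau,\frac14)$-cores. It has at most $k/2$ members. By Lemma \ref{shrink}, it is nonempty, and every nonempty set disjoint from its members has $r>\tau$. Proposition \ref{width} gives $\lambda_k^*\ge\tau/(48\sqrt2)\ge\tau/68$. Let $\tau$ increase to $h_{\lfloor k/2\rfloor+1}$. \bbox

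\section{Global analysis of sequential minimization}\label{upper}

We now bound the frequencies from above. The proof uses only a weak form of the minimality in \eqref{modes}, which we isolate first. Given an orthonormal basis $u_1,\dots,u_n$, let $\Pi_k$ be the orthogonal projection onto $X_k=\{u_1,\dots,u_{k-1}\}^\perp$.

\begin{de}
Let $\alpha\ge1$ and $\cD\subseteq\br^n$. An orthonormal basis with $u_1=\one/\|\one\|$ is $\alpha$-sequential with respect to $\cD$ if
\[
T(u_k)\,\|\Pi_k\varphi\|\le\alpha\,T(\Pi_k\varphi),\qquad \forall\varphi\in\cD,\ 2\le k\le n.
\]
When $\cD=\br^n$, we simply call the basis $\alpha$-sequential.
\end{de}

Thus an $\alpha$-sequential basis solves each problem \eqref{modes} within the factor $\alpha$, and the graph Fourier modes are exactly the $1$-sequential bases.

\subsection{Construction of the test vectors}\label{construct}

Fix $H>0$, $0<\gamma\le\frac14$, and $N$ disjoint $(H,\gamma)$-cores. We proceed in stages $a=0,1,\dots$, at the scales $\tau_a=2^{-a}H$. Stage $a$ starts with a family of disjoint $(\tau_a,\gamma)$-cores, all declared \emph{active}. If there are fewer than two, the construction stops. Otherwise, we repeat the following step as long as possible.
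\begin{quote}
Find an active member $P$ and a set $S\supseteq P$, disjoint from the other members, with $\delta(S)\le\frac12\tau_a\sqrt{\mu(P)}$. Replace $P$ by a $(\tau_{a+1},\gamma)$-core contained in $S$, and declare the new member \emph{passive}.
\end{quote}
Such a core exists because $r(S)\le\tau_{a+1}$. Let $\mathcal F_a$ be the resulting family, and let $n_a$ be the number of its active members. Its passive members start stage $a+1$.

A stage can take place only if $\tau_a\ge h_2\ge\tau_{\min}$, so the construction stops. Stage $a$ reduces the size of the family by $n_a$. Therefore
\begin{equation}\label{telescope}
\sum_an_a\ge N-1 .
\end{equation}
For each unordered pair of distinct members $P,P'\in\mathcal F_a$, choose an order and form the unit vector
\[
\varphi_{PP'}:=\sigma_{PP'}\Big(\frac{\one_P}{\mu(P)}-\frac{\one_{P'}}{\mu(P')}\Big),\qquad
\sigma_{PP'}:=\Big(\frac1{\mu(P)}+\frac1{\mu(P')}\Big)^{-1/2}.
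\]
Let $\cD_a$ be the set of these \emph{test vectors}. They have small variation. At the same time, a signal of small variation has little total correlation with them, in the following weighted sense.

\begin{lem}\label{tests}
Every $\varphi\in\cD_a$ satisfies $T(\varphi)\le\sqrt2\,\tau_a$. Moreover, there are weights $p_\varphi\ge0$ such that
\begin{equation}\label{packing}
\sum_{\varphi\in\cD_a}p_\varphi\ge\frac{n_a\tau_a}3,\qquad
\sum_{\varphi\in\cD_a}p_\varphi|\langle\varphi,f\rangle|\le K_\gamma T(f),\quad\forall f\in\br^n.
\end{equation}
\end{lem}
\prf By the Cauchy--Schwarz inequality,
\begin{equation}\label{cs}
\mu(P)^{-1/2}+\mu(P')^{-1/2}\le\sqrt2/\sigma_{PP'}.
\end{equation}
Since every member of $\mathcal F_a$ has $r\le\tau_a$, the bound on $T(\varphi)$ follows.

Contract each member of $\mathcal F_a$ to a terminal and apply Theorem \ref{LC}. Let $y_{PP'}$ be the total weight of the paths between $P$ and $P'$. As no further replacement is possible, every active $P$ satisfies
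\[
\sum_{P'\ne P}y_{PP'}=\kappa_P>\tfrac12\tau_a\sqrt{\mu(P)}.
\]
Give $\varphi_{PP'}$ the weight $y_{PP'}/\sigma_{PP'}$. By \eqref{cs},
\[
\sum_\varphi p_\varphi\ge\frac1{\sqrt2}\sum_{P\in\mathcal F_a}\frac{\kappa_P}{\sqrt{\mu(P)}}
\ge\frac{n_a\tau_a}{2\sqrt2}\ge\frac{n_a\tau_a}3 .
\]
Let $\bar f$ be obtained by averaging $f$ on the members of $\mathcal F_a$. It defines a signal with the same variation on the contracted graph. By \eqref{paths} and Lemma \ref{average}(2),
\[
\sum_\varphi p_\varphi|\langle\varphi,f\rangle|
=\sum_{\{P,P'\}}y_{PP'}|f_P-f_{P'}|\le T(\bar f)\le K_\gamma T(f).
\]
\bbox

\subsection{The main theorem}

Sequential minimization can pass the level $3\alpha\tau_a$ only after every vector of $\cD_a$ has become correlated with the vectors already chosen. Lemma \ref{tests} bounds the contribution of each chosen vector to these correlations. The contributions form a geometric series over the stages, so no factor depending on the number of stages appears.

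\begin{prop}\label{count}
Let $u_1,\dots,u_n$ be $\alpha$-sequential with respect to $\bigcup_a\cD_a$. Put $\Lambda_k=\max_{l\le k}T(u_l)$ and $G(t)=\#\{k\mid\Lambda_k\le t\}$. Then
\[
G(3\alpha H)\ge\frac{N}{72K_\gamma\alpha^2}.
\]
\end{prop}
\prf Fix a stage $a$, and put $t=3\alpha\tau_a$ and $k=G(t)$. For $\varphi\in\cD_a$, let
\[
x=\varphi-\sum_{l\le k}\langle\varphi,u_l\rangle u_l,\qquad
s(\varphi)=\sum_{l\le k}|\langle\varphi,u_l\rangle|.
\]
If $k<n$, then $x=\Pi_{k+1}\varphi$ and $T(u_{k+1})>t$, so $t\|x\|\le\alpha T(x)$. If $k=n$, the same inequality holds because $x=0$. The triangle inequality gives
\[
\|x\|\ge1-s(\varphi),\qquad T(x)\le\sqrt2\,\tau_a+t\,s(\varphi).
\]
Hence $1-s(\varphi)\le\frac{\sqrt2}3+\alpha s(\varphi)$, which implies $s(\varphi)\ge1/(4\alpha)$.

Multiply by $p_\varphi$ and sum over $\cD_a$. By \eqref{packing},
\[
\frac{n_a\tau_a}{12\alpha}\le\sum_{l\le k}\sum_{\varphi\in\cD_a}p_\varphi|\langle\varphi,u_l\rangle|
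\le K_\gamma\sum_{l\le k}T(u_l).
\]
Since $T(u_1)=0$, we conclude that
\[
n_a\le12K_\gamma\alpha\sum_{l\ge2:\ \Lambda_l\le3\alpha\tau_a}\frac{\Lambda_l}{\tau_a}.
\]
Now sum over $a$. Only indices $l\le G(3\alpha H)$ occur. For fixed $l$, the terms $\Lambda_l/\tau_a$ that occur form a geometric progression with ratio $2$ and are at most $3\alpha$. Their sum is thus at most $6\alpha$. With \eqref{telescope}, this gives
\[
N-1\le72K_\gamma\alpha^2\big(G(3\alpha H)-1\big),
\]
and the claim follows. \bbox

\begin{thm}\label{mainthm}
Let the graph be connected and undirected, and let $Q$ be any positive diagonal matrix. Every $\alpha$-sequential basis satisfies
\begin{equation}\label{inexact}
\frac1{68}\,h_{\lfloor k/2\rfloor+1}\le\max_{l\le k}T(u_l)\le3\alpha\,h_{\lceil360\alpha^2k\rceil},
\qquad 1\le k\le n .
\end{equation}
In particular, every choice of graph Fourier modes satisfies \eqref{main}. If $N(t)$ denotes the largest number of disjoint sets with $r\le t$, then
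\begin{equation}\label{weyl}
\frac1{360}N(t/3)\le\#\{k\mid\lambda_k\le t\}\le2N(68t),\qquad\forall t>0.
\end{equation}
\end{thm}
\prf The left inequality in \eqref{inexact} and the right inequality in \eqref{weyl} follow from Theorem \ref{cheeger}.

Given $N$ disjoint sets with $r\le H$, Lemma \ref{shrink} provides an $(H,\frac14)$-core in each. Proposition \ref{count} then yields $G(3\alpha H)\ge N/(360\alpha^2)$. The choice $\alpha=1$, $H=t/3$ proves the left inequality in \eqref{weyl}. The choice $N=\lceil360\alpha^2k\rceil$, $H=h_N$ proves the right inequality in \eqref{inexact}, which is trivial when $N>n$.

The last inequality of \eqref{main} follows from Theorem \ref{cheeger} with $720k$ in place of $k$. \bbox

A directed graph is \emph{$\beta$-balanced} if, for every vertex set, the weight of the outgoing arcs is at most $\beta$ times the weight of the incoming arcs. Eulerian graphs are $1$-balanced, and every strongly connected graph is $\beta$-balanced for some $\beta\ge1$.

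\begin{coro}\label{directed}
Consider a strongly connected $\beta$-balanced graph. Put $\alpha=(1+\beta)/2$, and define $h_k$ using the weights $(w_{ij}+w_{ji})/2$. Every choice of graph Fourier modes satisfies
\[
\frac1{68\alpha}\,h_{\lfloor k/2\rfloor+1}\le\lambda_k\le3\alpha\,h_{\lceil360\alpha^2k\rceil}.
\]
\end{coro}
\prf The symmetrized graph has variation $\widetilde T(x)=\frac12(T(x)+T(-x))$. Integration over level sets gives $T(-x)\le\beta T(x)$, so $\widetilde T\le\alpha T$. For a unit vector $x\in X_k$, both $x$ and $-x$ are feasible in \eqref{modes}, whence $\lambda_k\le\widetilde T(x)$. Therefore
\[
\lambda_k\le\widetilde T(u_k)\le\alpha\lambda_k\le\alpha\widetilde T(x).
\]
The modes are thus $\alpha$-sequential for $\widetilde T$, and \eqref{inexact} gives both bounds. \bbox

\textbf{Remark 1.} Ties in \eqref{modes} can lead to different subspaces at all later steps. By \eqref{main}, the frequencies $\lambda_k$ and $\lambda_k'$ of any two choices on an undirected graph still satisfy $\lambda_k\le204\lambda'_{720k}$ for $k\le n/720$.

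\textbf{Remark 2.} The theorem gives the order of the frequencies without any knowledge of the modes. For example, on the unweighted path with $Q=I$, one has $\sqrt{k/n}\le h_k\le2\sqrt{2k/n}$ for $2\le k\le n$. Indeed, one of $k$ disjoint sets has at most $n/k$ vertices, and there are $k$ disjoint intervals of length $\lfloor n/k\rfloor$. Hence $\lambda_k$ has order $\sqrt{k/n}$ for $2\le k\le n/360$.

\section{A polynomial-time algorithm with a global guarantee}\label{alg}

Proposition \ref{count} does not require a global solution of \eqref{modes}. It is enough to do as well as the projected test vectors. In this section, we show that these vectors can be computed efficiently. The weights are assumed to be rational.

\begin{prop}\label{oracle}
Given a weighted graph on a set $P$ with $|P|\ge2$, one can find in deterministic polynomial time a set $\emptyset\ne A\subsetneq P$ with
\[
w(A,P\setminus A)\le32\,\eta(P)\sqrt{\min\{\mu(A),\mu(P\setminus A)\}}.
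\]
\end{prop}

We prove this in Appendix \ref{app}. For the rest of the section, $\gamma=1/128$, so that $K_\gamma=129$ and $L_\gamma=33280$.

\begin{lem}\label{compute}
For rational $\tau>0$, the following can be computed in polynomial time:

(1) a $(\tau,\gamma)$-core inside any given set with $r\le\tau$;

(2) a family of $(\tau,\gamma)$-cores satisfying the assumptions of Proposition \ref{width}.
\end{lem}
\prf (1) Let $P$ be the current set. A singleton with $r\le\tau$ is a core. If $|P|\ge2$, minimize $\delta(A)-\mu(A)\delta(P)/\mu(P)$ over $A\subseteq P$, which is a minimum cut problem. If the minimum is negative, shrink $P$ by Lemma \ref{shrink}(2). Otherwise, apply Proposition \ref{oracle} to the subgraph induced by $P$. If its output satisfies the assumption of Lemma \ref{shrink}(1), shrink $P$ again. If not, then $\eta(P)>\tau/128$ and $P$ is a core. The set shrinks at most $n$ times.

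(2) Begin with a core inside $V$. Let $R$ be the set of uncovered vertices. If $R\ne\emptyset$, contract $V\setminus R$ to one vertex and give it mass $\mu(R)$. The constant $\eta$ of the resulting graph equals $\min_{\emptyset\ne A\subseteq R}r(A)$. Proposition \ref{oracle} therefore finds $A\subseteq R$ with $r(A)$ at most $32$ times this minimum. If $r(A)\le\tau$, add a core inside $A$ and repeat. Otherwise, all nonempty subsets of $R$ have $r>\tau/32=4\gamma\tau$, and we stop. \bbox

Write $E(x)=T(x)/\|x\|$, and note that $h_n=\max_ir(\{i\})$ is explicit. The method is described in Algorithm \ref{algo}.

\begin{algorithm}[ht]
\caption{Sequential minimization initialized by test vectors}\label{algo}
\begin{algorithmic}[1]
\State Let $\cD$ consist of the coordinate vectors $e_1,\dots,e_n$.
\For{each integer power of two $H\in[\tau_{\min},4L_\gamma h_n]$}
\State Compute a family of $(H,\gamma)$-cores by Lemma \ref{compute}(2).
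\State Run the construction of Section \ref{construct} and add its test vectors to $\cD$.
\EndFor
\State Set $u_1=\one/\|\one\|$.
\For{$k=2,\dots,n$}
\State Choose $\varphi\in\cD$ with $\Pi_k\varphi\ne0$ that minimizes $E(\Pi_k\varphi)$.
\State Set $u_k=\Pi_k\varphi/\|\Pi_k\varphi\|$.
\State Optionally, replace $u_k$ by any unit vector $x\in X_k$ with $E(x)\le E(u_k)$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{algthm}
There are universal constants $C_1,C_2$ such that, on every connected undirected graph, the output of Algorithm \ref{algo} satisfies
\[
\max_{l\le k}T(u_l)\le C_1\lambda^*_{C_2k}\qquad\text{simultaneously for all }k\le n/C_2 .
\]
Without the optional step, the basis is computed, up to the normalization of its vectors, in deterministic polynomial time.
\end{thm}
\prf We take $C_1=12L_\gamma$ and $C_2=96K_\gamma$. Let $m=C_2k\le n$, and let $H$ be the power of two with $2L_\gamma\lambda_m^*\le H<4L_\gamma\lambda_m^*$. Since $\tau_{\min}/68\le\lambda_m^*\le h_n$, the algorithm uses this value of $H$. Let $N$ be the number of cores that it finds at this scale. Proposition \ref{width} gives
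\[
m(\lambda_m^*)^2\ge(m-N)H^2/L_\gamma^2,
\]
so $N\ge3m/4=72K_\gamma k$. The output is $1$-sequential with respect to $\cD$. By Proposition \ref{count}, $\max_{l\le k}T(u_l)\le3H\le C_1\lambda_m^*$.

For the running time, the number of scales $H$ and the number of stages are polynomial in the input length. Each stage makes at most $n$ replacements, which are found by minimum cut computations and Lemma \ref{compute}(1). It produces at most $n^2$ test vectors. Up to positive factors, these vectors are rational, and the output is the Gram--Schmidt orthogonalization of $\one$ and $n-1$ members of $\cD$. Thus all projections have polynomial bit length. Every comparison involving square roots becomes rational after squaring. \bbox

\textbf{Remark 3.} PS-DCA never increases $E$ \cite[Lemma 5.1]{QHYH}. It may therefore be run on $X_k$ in the optional step, with any admissible parameters and subgradients, and stopped at any time. Theorem \ref{algthm} is then a global guarantee for the basis that it produces.

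\textbf{Remark 4.} The algorithm also estimates the exact frequencies. If $\Lambda_k$ is the largest variation among its first $k$ vectors, then Theorems \ref{mainthm} and \ref{algthm} give $\Lambda_k\le C_1\lambda_{C_2k}$ and $\lambda_k\le204\Lambda_{720k}$, whenever the indices are at most $n$.

\section{Limits of sequential minimization}\label{sharp}

In this section, we show that neither the loss in the index nor the balance assumption can be omitted. We take $Q=I$.

\subsection{The complete graph}

On the unweighted complete graph, the coordinate vectors give $\lambda_k^*\le h_k\le n-1$ for all $k\le n$. The last modes are far less smooth.

\begin{thm}\label{complete}
On the unweighted complete graph with $n\ge9$ vertices, every choice of graph Fourier modes satisfies
\[
\lambda_k\ge\max\Big\{n-1,\ \frac n{10}\sqrt{\frac n{n-k+2}}\Big\},\qquad2\le k\le n.
\]
\end{thm}
\prf We first show by induction that there are $p=n-k+2$ disjoint nonempty \emph{blocks} such that $X_k$ consists of the vectors that have sum zero, are constant on each block, and vanish outside the blocks. For $k=2$, the blocks are the singletons. Suppose the description holds for $k$, and let $m$ be the total size of the blocks.

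For disjoint nonempty unions of blocks $A$ and $B$, put $\psi_{A,B}=\one_A/|A|-\one_B/|B|$. We use the decomposition into such two-level vectors (compare \cite[Lemma 2.1]{FG}). Given $0\ne x\in X_k$, subtract the largest multiple of $\psi_{\{x>0\},\{x<0\}}$ that reverses no sign, and repeat. This gives $x=\sum_lc_l\psi_l$, where $c_l>0$ and the vectors $\psi_l\in X_k$ have distinct supports. Each $\psi_l$ is a nondecreasing function of $x$, so $T(x)=\sum_lc_lT(\psi_l)$. If there are two or more terms, then $\|x\|<\sum_lc_l\|\psi_l\|$, and $x$ does not minimize $E$.

Hence $u_k$ is a multiple of some $\psi_{A,B}$. With $a=|A|$ and $b=|B|$, a direct computation gives
\[
E(\psi_{A,B})=(2n-a-b)\sqrt{\frac{ab}{a+b}} .
\]
The logarithm of this expression is strictly concave in each variable separately. Thus, at a minimizer, $B$ is either a smallest block outside $A$ or the union of all blocks outside $A$, and likewise with the roles exchanged. If $a+b=m$, the expression is least exactly when $A$ or $B$ is a smallest block. This leaves two possibilities.
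\begin{itemize}
\item $A$ and $B$ are two smallest blocks. Orthogonality to $u_k$ then \emph{merges} them.
\item One of the sets is a smallest block, and the other is the union of the remaining blocks. Orthogonality to $u_k$ then forces the value zero on that smallest block, which is \emph{deleted}.
\end{itemize}
This completes the induction. For $k=2$, the two values are $\sqrt2(n-1)$ and $\sqrt{n(n-1)}$, so $\lambda_k\ge n-1$ for all $k\ge2$.

The largest block is always at most twice as large as the smallest. Indeed, deletion preserves this property. After merging two smallest blocks, of sizes $a\le b$, all sizes lie in $[b,2b]$.

Suppose now that $p\ge10$ and $m\le n/4$. The smallest size $s$ is at most $m/10$. Deletion has value at least $\frac74n\sqrt{0.9s}>1.66n\sqrt s$, whereas merging has value at most $2n\sqrt{2s/3}<1.64n\sqrt s$. So, while $p\ge10$, a deletion can occur only if $m>n/4$, and it removes at most $m/10$ vertices. Consequently, $m>n/5$ whenever $p\ge9$.

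For $p\ge9$, it follows that $s\ge m/(2p)\ge n/(10p)$, and therefore
\[
\lambda_k\ge n\sqrt{s/2}\ge n\sqrt{n/(20p)}.
\]
For $2\le p\le8$, monotonicity gives $\lambda_k\ge n\sqrt{n/180}\ge n\sqrt{n/(90p)}$. \bbox

In particular, $\lambda_n\ge\frac1{15}\sqrt n\,\lambda_n^*$. Thus \eqref{trivial} has the right order when the indices on both sides must agree. More generally, if $\lambda_k\le C\lambda^*_{\lceil(1+\epsilon)k\rceil}$ holds on all connected undirected graphs, then $C\ge1/(10\sqrt\epsilon)$. This follows by taking $k=\lfloor n/(1+\epsilon)\rfloor$ and letting $n\to\infty$.

The example also disproves the statement that the modes minimize the sum of the variations, made in \cite[Property 1]{GON} and quoted in \cite{QHYH}. Numerical evidence against it already appears in \cite[\S5.1]{YQHH}.

\begin{coro}
On the complete graph with $n$ sufficiently large, no choice of graph Fourier modes minimizes $\sum_kT(u_k)$ among the orthonormal bases that contain the constant unit vector.
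\end{coro}
\prf By Theorem \ref{complete}, $\lambda_k\ge2n$ when $n-k+2\le n/400$. Hence $\sum_k\lambda_k\ge(1+\frac1{400}-o(1))n^2$. On the other hand, put $b=1/(\sqrt n+1)$ and
\[
v_l=e_l-be_n-\frac{1-b}n\one,\qquad1\le l<n.
\]
These vectors are orthogonal to $\one$, and they are orthonormal because $(1-b)^2=nb^2$. Since $T(v_l)\le(1+b)(n-1)$, their variations add up to at most $(1+o(1))n^2$. \bbox

\subsection{Directed graphs without balance}

On a general directed graph, the weights do not determine even the order of magnitude of the frequencies.

\begin{prop}
Let $n\ge3$, and consider the directed star with $T(x)=\sum_{i<n}[x_n-x_i]_+$. One choice of graph Fourier modes has $\lambda_k=0$ for all $k$. Another has $\lambda_k\ge1/\sqrt2$ for all $k\ge3$.
\end{prop}
\prf We have $T(x)=0$ whenever $x_n$ is a smallest coordinate of $x$. This holds for the mutually orthogonal vectors $\one$ and $(n-k+1)e_{k-1}-\sum_{i\ge k}e_i$, $2\le k\le n$. After normalization, they give the first choice.

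It also holds for $\one-ne_n$, so we may instead take $u_2$ in this direction. Every $x\in X_3$ then has $x_n=0$ and sum zero. Its positive and negative parts both have $\ell_1$ norm $T(x)$, whence $\|x\|^2\le2T(x)^2$. \bbox

\section{Conclusion}\label{concl}

We have shown that the frequencies of the graph Fourier modes are governed by multiway isoperimetric constants, uniformly over all weighted undirected graphs. Up to universal factors in the value and the index, sequential minimization is globally optimal, and the same quality is attainable in polynomial time. For balanced directed graphs, the comparison with the isoperimetric constants holds with factors depending only on the balance.

The upper bounds concern a constant fraction of the modes. We have not optimized the constants, and those of Theorem \ref{algthm} are large. We do not know whether $\lambda_k\le C(\epsilon)h_{\lceil(1+\epsilon)k\rceil}$ holds for every $\epsilon>0$; by Theorem \ref{complete}, $C(\epsilon)$ would have order at least $\epsilon^{-1/2}$. We also leave open whether the sum of all $n$ frequencies of an undirected graph is within a universal factor of the least possible sum.

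\appendix
\section{Proof of Proposition \ref{oracle}}\label{app}

We use a family of linear programs in the spirit of the metric and spreading metric relaxations of \cite{LR,ENRS}. If the graph is disconnected, we return a component. Otherwise, put $M=\mu(P)$ and $\eta=\eta(P)$. For $0<m\le3M/4$, let $F(m)$ be the maximum of
\[
\Phi_m(d,y,z):=\sum_iq_i(y_i+z_i)-\frac1m\sum_{i,j}q_iq_j[y_i+z_j-d_{ij}]_+
\]
over $y,z\in\br^P$ and pseudometrics $d$ on $P$ with $\sum_{i<j}w_{ij}d_{ij}\le1$. The double sum runs over all ordered pairs, including $i=j$.

This is a linear program of polynomial size. Its value is finite, because $\Phi_m\le M^{-1}\sum_{i,j}q_iq_jd_{ij}$ and the graph is connected. The diagonal terms show that $F(m)\le0$ when $m\le\min_iq_i$. We solve the program for all $m=\frac34M2^{-l}$, $l=0,1,\dots$, that exceed $\min_iq_i$.

Fix such an $m$ and an optimal solution. Replace each $y_i$ by
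\[
\min\big\{t\mid\mu(\{j\mid d_{ij}-z_j\le t\})\ge m\big\}.
\]
This value maximizes $\Phi_m$ in the variable $y_i$, so the solution remains optimal. The triangle inequality for $d$ now gives $|y_i-y_{i'}|\le d_{ii'}$. Put $g^j_i=[y_i+z_j-d_{ij}]_+$. By optimality, the left derivatives of $\Phi_m$ in $y_i$ and in $z_j$ are nonnegative. This means that
\begin{equation}\label{support}
\mu(\{j\mid g^j_i>0\})\le m\quad\forall i,\qquad
\mu(\{i\mid g^j_i>0\})\le m\quad\forall j.
\end{equation}
For vertices $i,i'$, separate the indices $j$ according to the sign of $g_i^j-g_{i'}^j$. By \eqref{support},
\[
\sum_jq_j|g^j_i-g^j_{i'}|\le m(d_{ii'}+y_i-y_{i'})+m(d_{ii'}+y_{i'}-y_i)=2md_{ii'}.
\]
Hence $\sum_jq_jT_P(g^j)\le2m$.

Consider the nonempty sets $A=\{i\mid g_i^j>t\}$, for all $t\ge0$, all $j$, and all the chosen values of $m$. There are polynomially many. Let $\rho$ be the least value of $w(A,P\setminus A)/\sqrt{\mu(A)}$ among them, with $\rho=+\infty$ if there are none. By coarea and \eqref{support}, $\sum_iq_ig_i^j\le\sqrt m\,T_P(g^j)/\rho$. Evaluating $\Phi_{m/2}$ at the optimal solution for $m$, we obtain
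\[
F(m)-F(m/2)\le\frac1m\sum_{i,j}q_iq_jg_i^j\le\frac{2\sqrt m}\rho .
\]
Summing over $m,m/2,m/4,\dots$ yields
\begin{equation}\label{Fupper}
F(m)\le7\sqrt m/\rho .
\end{equation}

Now let $S$ attain $\eta$, with $s=\mu(S)\le M/2$, and put $c=w(S,P\setminus S)=\eta\sqrt s$. One of the chosen values of $m$ satisfies $3s/2\le m<3s$. Take $y=z=\one_S/c$ and $d_{ij}=|\one_S(i)-\one_S(j)|/c$. Then
\[
F(m)\ge\frac{2s}c\Big(1-\frac sm\Big)\ge\frac{2\sqrt s}{3\eta}\ge\frac{2\sqrt m}{3\sqrt3\,\eta}.
\]
Comparison with \eqref{Fupper} gives $\rho\le\frac{21\sqrt3}2\eta$.

We return a set $A$ attaining $\rho$. Since $\mu(A)\le3M/4$, we have $\min\{\mu(A),\mu(P\setminus A)\}\ge\mu(A)/3$. The required ratio is therefore at most $\sqrt3\,\rho\le\frac{63}2\eta<32\eta$. \bbox

\end{document}
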